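# Existence theorems without convexity for double integrals with a random vector valued cost function

Claude

*Autonomous unpublished manuscript*

## Introduction

Let $T$ be a bounded open subset of the plane. We study the control system

$$\nabla y(t)=f(u(t)),\qquad u(t)\in U,\qquad y=y_0\ \text{ on }\partial T, \tag{0.1}$$

with a scalar state $y$, together with the cost function

$$I(y,u)=\int_T\big[g(u(t))+v(t,y(t))+A\,\Xi(t)\nabla y(t)\big]\,dt . \tag{0.2}$$

The cost takes values in a Euclidean space $X$. Here $\Xi(t)$ is a $k\times2$ matrix and $A:R^k\to X$ is linear. The space $X$ is ordered by a closed convex cone $C$ containing no line, and $C=\{0\}$ is allowed. If $\Omega$ is the class of solutions of (0.1), a solution is *optimal* when its cost is a minimal point of $I(\Omega)$.

For one independent variable, Olech [16] obtained optimal solutions from two main hypotheses: a growth condition, stated by means of the polar of $C$, and convexity of the set of admissible costs and velocities. For systems linear in the state, with compact control set, convexity can be dropped [14], [15]. The reason is Lyapunov's theorem [10], which makes the attainable set compact and convex whatever the shape of the control set.

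With two independent variables this is no longer so. With zero boundary values, the integral

$$\int_T\big[((\partial_1y)^2-1)^2+|\partial_2y|^2+|\partial_2y|\big]\,dt \tag{0.3}$$

has infimum $0$ and no minimizer. The same phenomenon forces one to admit mixtures in optimal design [13]. Roubíček and Šverák [18] showed that the extreme point argument behind Lyapunov's theorem breaks down for gradients. Existence theorems without convexity therefore rely on special structure of the data; see Cellina [6] and Friesecke [9] for affine boundary values.

We prove that an arbitrarily weak random term restores the one-dimensional theory. Let the entries of $\Xi$ be independent fractional Brownian fields of index $H<1/2$. Then, *with probability one, $I(\Omega)+C$ is closed and optimal solutions exist, for all problems (0.1), (0.2) at once.* The assumptions, stated precisely in Sections 2 and 3, are these:

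- $f$ and $g$ are continuous, do not depend on $(t,y)$, and satisfy the growth and closedness conditions of [16];
- $v$ has a bounded derivative in $y$, continuous in $y$;
- $\nabla y_0$ stays strictly inside the convex hull of $f(U)$;
- no positive linear functional other than zero annihilates the range of $A$.

Neither convexity nor smoothness of $f$, $g$, $U$ is required. When $C=\{0\}$ and $v$ is affine in $y$, the set $I(\Omega)$ is compact and convex. This is Lyapunov's theorem for gradients.

The restrictions on the index and the dimension are sharp for this class. The statement is false for $H>1/2$, and in three or more independent variables it is false for every $H$. We leave open the case $H=1/2$ in the plane.

The closest earlier results are the variational principles of Ekeland and Lebourg [8] and Stegall [19]. For one fixed scalar problem, coercive in a reflexive Sobolev space, they give a residual set of linear perturbations for which the minimum is attained. That set depends on the problem, whereas a vector valued cost involves a continuum of scalar problems. Moreover, residual sets of this kind can be null for every nondegenerate Gaussian measure [11]. Bressan and Staicu [4] used Brownian motion to select extremal solutions of ordinary differential inclusions. That weak disorder can prevent the coexistence of phases is familiar in statistical mechanics [2].

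The work lies in the lemma of Section 1. If a relaxed extremal mixes several gradients, the Weierstrass condition makes one component of its multiplier nearly constant. We show that this property improves along a sequence of parallelograms fitted to the mixture, until the multiplier is too small to balance the random term. The repeated affine normalization is in the spirit of Caffarelli [5].

Section 2 applies the lemma to orientor fields. Section 3 returns to (0.1) and contains the counterexamples.

## 1. The principal lemma.

A *fractional Brownian field* of index $H\in(0,1)$ on $R^d$ is a continuous centered Gaussian field $\xi$ with $\xi(0)=0$ and $\mathbf E|\xi(t)-\xi(t')|^2=|t-t'|^{2H}$. Let $\Xi$ be a $k\times d$ matrix of independent such fields, and let $F$ be its divergence, taken row by row. The components of $F$ are independent stationary Gaussian distributions, and

$$\mathbf E\langle F_i,\varphi\rangle^2=\mathrm{const}\int|\hat\varphi(\lambda)|^2|\lambda|^{2-d-2H}\,d\lambda . \tag{1.1}$$

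Except in Theorem 3 we assume $d=2$ and $\alpha=\frac12-H>0$. In this section $K$ denotes various constants depending only on $H$ and $k$. Any further dependence is shown by a subscript.

**Lemma.** For almost every $\Xi$ the following holds. Let $T$ be a bounded open set and $y\in W^{1,1}(T)$. Let $\nu_t$, $t\in T$, be a measurable family of probability measures on $R^2$ with barycenters $\nabla y(t)$ and with $\int_T\int|p|\,d\nu_t\,dt<\infty$. Suppose that for $j=1,2,\dots$ there are unit vectors $c_j\in R^k$, functions $\sigma_j\in L^\infty(T;R^2)$, $h_j\in L^\infty(T)$, $\omega_j\in L^1(T)$, and Borel functions $W_j:R^2\to(-\infty,+\infty]$ such that

$$\operatorname{div}\sigma_j+c_j\cdot F=h_j,\qquad \sup_j\big(\|\sigma_j\|_1+\|h_j\|_\infty\big)<\infty, \tag{1.2}$$

$$\mathcal E_j(t,p)=W_j(p)+\omega_j(t)-\sigma_j(t)\cdot p\ge0\quad\text{for a.e. }t\text{ and all }p, \tag{1.3}$$

$$\varepsilon_j=\int_T\int\mathcal E_j(t,p)\,d\nu_t(p)\,dt\to0 . \tag{1.4}$$

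Then $\nu_t$ is a point mass for almost every $t$.

Three propositions prepare the proof. The first two describe the set of $\Xi$ for which the lemma holds.

**Definition 1.** A *parallelogram* $Q$ of width $\ell$, height $L$ and slope $a$ is the image of $\square=(0,1)^2$ under a map

$$t(s)=t^0+(\ell s_1+aLs_2,\ Ls_2).$$

We put $F^Q(s)=\ell^{\alpha}L^{1/2}F(t(s))$ and

$$M(Q)=1+\sup\{|\langle F^Q,\varphi\rangle|:\ \varphi\in C_0^\infty(\square),\ \|\nabla\varphi\|_1\le1\}.$$

**Proposition 1.** If the widths of $Q_1,\dots,Q_n$ are distinct integer powers of $2$, then for each $b>0$

$$\mathbf E\exp\Big(b\sum_iM(Q_i)\Big)\le K_b^{\,n}.$$

*Proof.* Realize $F$ as a sum of independent fields $F_{(j)}$, $j\in\mathbb Z$, carrying the frequencies $2^j\le|\lambda|<2^{j+1}$. In the variable $s$ the frequency becomes $\lambda'=(\ell\lambda_1,L(\lambda_2+a\lambda_1))$, and the spectral density of $F^Q$ is a constant times $|\ell\lambda|^{-2H}$. Put $\rho=2^j\ell$. The density of $F^Q_{(j)}$ is then at most $K\rho^{-2H}$, and it vanishes for $|\lambda_1'|>2\rho$. We have

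$$\rho^{-2H}\int_{|\lambda_1'|\le2\rho}(1+|\lambda'|^2)^{-1+H/2}\,d\lambda'\le K\eta(\rho)^2,\qquad \eta(\rho)=\min(\rho^\alpha,\rho^{-H/2}).$$

Let $Y=(1-\Delta)^{-1}F^Q_{(j)}$. By this inequality, the Gaussian field $(Y,\nabla Y)/\eta(\rho)$ has variance at most $K$, and its increments have variance at most $K|s-s'|^H$. Let $M_j(Q)$ be the supremum of $(|Y|+|\nabla Y|)/\eta(\rho)$ on $\square$. Dudley's entropy bound and Borell's inequality [1] give $\mathbf E\exp(bM_j(Q))\le K_b$. Since $F^Q_{(j)}=Y-\Delta Y$ and $\|\varphi\|_1\le\|\nabla\varphi\|_1$,

$$M(Q)\le1+\sum_j\eta(2^j\ell)M_j(Q).$$

The sum $\Sigma=\sum_j\eta(2^j)$ is finite because $0<H<\frac12$. The numbers $\eta_{ij}=\eta(2^j\ell_i)/\Sigma$ satisfy $\sum_i\eta_{ij}\le1$ and $\sum_j\eta_{ij}=1$. By independence in $j$ and Hölder's inequality in $i$, the expectation in question is at most

$$e^{bn}\prod_j\prod_i\big(\mathbf E\exp(b\Sigma M_j(Q_i))\big)^{\eta_{ij}}\le K_b^{\,n}.\qquad\blacksquare$$

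Now let $\mu$ be a small power of $2$.

**Definition 2.** A *cell* is a parallelogram $\{t:\ t_1-at_2\in J_1,\ t_2\in J_2\}$, where $J_1,J_2$ are open dyadic intervals of lengths $\ell,L$, and

$$\theta=\mu\ell/L\le2,\qquad a\in\theta\mathbb Z,\qquad|a|\le8 .$$

The pair $(a,\theta)$ is its *shape*. A *chain* is a sequence of cells $Q_0\supset\dots\supset Q_n$ in which width and height are at least halved at each step.

There are countably many cells, and those of one shape form nested grids. For a cell $Q$ put

$$m(Q)=\mu^{\alpha-1}\inf_{|c|=1}\ \sup\{\langle c\cdot F^Q,\varphi\rangle:\ \varphi\in C_0^\infty(\square),\ |\partial_1\varphi|\le1,\ |\partial_2\varphi|\le\mu\},$$

$$N(Q)=M(Q)\max(1,1/m(Q)).$$

The chain used in the proof of the lemma will depend on $\nu$, and hence on $\Xi$. We therefore need an estimate valid for all chains.

**Proposition 2.** Let $q$ be a positive integer, and let $\mu$ be small enough in terms of $q$ and $k$. With probability one, for each cell $Q_0$ there is a finite $\Gamma$ such that every chain starting from $Q_0$ satisfies

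$$\prod_{i=0}^nN(Q_i)^q\le\Gamma K_q^{\,n}\mu^{-n}\big(|Q_0|/|Q_n|\big)^3 . \tag{1.5}$$

The constant $K_q$ does not depend on $\mu$.

*Proof.* We first show that for a fixed chain

$$\mathbf E\prod_{i=0}^nm(Q_i)^{-q}\le K_q^{\,n+1}. \tag{1.6}$$

The cell $Q_{i+1}$ lies in the upper or the lower half of $Q_i$. Cut the other half (either half if $i=n$) into $1/\mu$ strips of width $\mu\ell_i$. All the strips so obtained are disjoint.

Fix a nonzero $\varphi_0\in C_0^\infty(\square)$. For a strip $R$ of width $\ell_R$, let $\varphi_R$ be $\varphi_0$ transplanted to $R$, and put

$$g_R=\langle F^R,\varphi_0\rangle=\ell_R^{-H}|R|^{-1/2}\langle F,\varphi_R\rangle\in R^k .$$

Testing with $K^{-1}\mu\sum\pm\varphi_R$, summed over the strips cut from $Q_i$, we obtain

$$m(Q_i)\ge K^{-1}\inf_{|c|=1}\mu\sum_R|c\cdot g_R| . \tag{1.7}$$

The next step is the argument of local nondeterminism (cf. Pitt [17]). Since $|a|\le8$ and $\theta\le2$, we have $|\nabla\varphi_R|\le K/\ell_R$. By interpolation, $\||\lambda|^H\hat\varphi_R\|_2\le K|R|^{1/2}\ell_R^{-H}$. If $\psi$ is $\varphi_R$ plus a linear combination of the functions belonging to the other strips, then

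$$K^{-1}|R|\le\int\psi\varphi_R\le K\||\lambda|^{-H}\hat\psi\|_2\,|R|^{1/2}\ell_R^{-H}.$$

By (1.1), each component of each $g_R$ therefore has conditional variance at least $1/K$, given all the others. Hence any $l$ of these Gaussian variables have a joint density bounded by $K^l$.

Let $n_0$ be the least power of $2$ with $n_0\ge2q+k$, and suppose $1/\mu\ge n_0$. Group the strips cut from $Q_i$ into blocks of $n_0$. Each block gives an $n_0\times k$ matrix $G$ with rows $g_R$. Put $\varsigma(G)=\min_{|c|=1}|Gc|$. By (1.7) and Jensen's inequality, $m(Q_i)^{-q}$ is at most $K_q$ times the average of $\varsigma(G)^{-q}$ over the blocks. It is thus enough to estimate, for one block $G_i$ from each $Q_i$,

$$\Big(\mathbf E\prod_i\varsigma(G_i)^{-q}\Big)^2\le\mathbf E\prod_i\varsigma(G_i)^{-2q}e^{-|G_i|}\cdot\mathbf E\prod_ie^{|G_i|}.$$

Now $\sqrt k\,\varsigma(G)$ is at least the smallest distance from a column of $G$ to the span of the others. That span has codimension greater than $2q$, so $\varsigma^{-2q}e^{-|G|}$ is Lebesgue integrable. The bound on the density shows that the first factor is at most $K_q^{\,n+1}$. Since $|g_R|\le KM(R)$, Proposition 1 and Hölder's inequality give the same bound for the second. This proves (1.6).

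A subsequence of a chain is a chain. We may therefore expand $\prod(1+m(Q_i)^{-2q})$ and apply (1.6), with $2q$ for $q$, to each term. With Proposition 1 and the Schwarz inequality this gives

$$\mathbf E\prod_{i=0}^nN(Q_i)^q\le K_q^{\,n+1}. \tag{1.8}$$

It remains to count the chains. Let $Q'\subset Q$ have width $2^{-i}\ell$ and height $L'=2^{-j}L$. Its slope satisfies $|a'-a|L'\le\ell$, so it takes at most $3\cdot2^i/\mu$ values. For each slope there are at most $2^{i+j}$ such cells. Hence

$$\sum_{Q'}\mu\big(|Q'|/|Q|\big)^3\le3\sum_{i,j\ge1}2^{-i-2j}=1 .$$

With the constant $K_q$ of (1.8), the sum of

$$(2K_q)^{-n}\mu^n\big(|Q_n|/|Q_0|\big)^3\prod_iN(Q_i)^q$$

over all chains starting from $Q_0$ thus has finite expectation. We take this sum for $\Gamma$. ∎

The third proposition is an anisotropic relative of the div-curl lemma [12]. Its point is that the product $\|\partial_2z\|_1\|\tau_2\|_1$ does not occur in the estimate. For a rectangle $R$ write

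$$[\tau,z]_R=|R|\int_R\tau\cdot\nabla z-\int_R\tau\cdot\int_R\nabla z .$$

**Proposition 3.** Let $z\in W^{1,1}(\square)$, let $\tau$ be a bounded divergence free field on $\square$, and let $0<\delta\le\frac14$. There is a rectangle $R$ with $(\delta,1-\delta)^2\subset R\subset\square$ and

$$|[\tau,z]_R|\le K\delta^{-2}\big(\|\partial_1z\|_1\|\tau_2\|_1+\|\nabla z\|_1\|\tau_1\|_1\big).$$

*Proof.* Choose the two vertical sides, on which $s_1$ is constant, so that the integrals of $|\partial_2z|$ and $|\tau_1|$ along them are at most $3/\delta$ times the corresponding integrals over $\square$. Choose the horizontal sides likewise for $|\partial_1z|$ and $|\tau_2|$. By Chebyshev's inequality these choices form a set of positive measure. For almost all of them, mollification allows us to compute as if $z$ and $\tau$ were smooth.

Let $\bar\tau$ be the mean of $\tau$ on $R$ and $z_0$ the value of $z$ at a corner. Then

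$$[\tau,z]_R=|R|\int_{\partial R}(z-z_0)(\tau-\bar\tau)\cdot\mathbf n ,$$

and $|z-z_0|\le K\delta^{-1}\|\nabla z\|_1$ on $\partial R$. The vertical sides contribute at most $K\delta^{-2}\|\nabla z\|_1\|\tau_1\|_1$.

On a horizontal side replace $z$ by its value at an end point. The error is at most $K\delta^{-2}\|\partial_1z\|_1\|\tau_2\|_1$. What remains is a constant, of size at most $K\delta^{-1}\|\nabla z\|_1$, times the integral of $\tau_2-\bar\tau_2$ over the side. The integrals of $\tau_2-\bar\tau_2$ over the horizontal sections of $R$ have mean zero. Since $\operatorname{div}\tau=0$, any two of them differ by a flux through the vertical sides. Each is therefore at most $K\delta^{-1}\|\tau_1\|_1$ in absolute value. ∎

*Proof of the lemma.* We take $\Xi$ for which Proposition 2 holds for all $q$ and all admissible $\mu$, and also holds with the two coordinates interchanged. The numbers $q$ and $\mu$ will be fixed at the end, in terms of $H$ and $k$ only. We write $\operatorname{av}_Q$ for the mean over $Q$.

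*Step 1. Normalization.* Suppose the conclusion is false, and put

$$\kappa_i(t)=\int|p_i-\partial_iy(t)|\,d\nu_t(p).$$

Interchanging the coordinates if necessary, we find a Lebesgue point $t^*$ of $\nabla y,\kappa_1,\kappa_2$, with nondyadic coordinates, at which $\kappa_1>0$ and $\kappa_2\le\kappa_1$. Replacing $p$ by $(p-\nabla y(t^*))/\kappa_1(t^*)$ and dividing $\mathcal E_j$ by $\kappa_1(t^*)$ preserves the hypotheses, with the same $\sigma_j$. So we may assume $\nabla y(t^*)=0$ and $\kappa_1(t^*)=1$.

Put

$$\chi=|\nabla y|+|\kappa_1-1|+(\kappa_2-1)^+,$$

and call a cell *good* if $\operatorname{av}_Q\chi\le\mu^2$. Choose a cell $Q_0\subset T$ of shape $(0,2)$, containing $t^*$, and so small that

$$\operatorname{av}_{Q_0}\chi\le\mu^2/4,\qquad 2L_0^{1-H}\sup_j\|h_j\|_\infty\le\mu . \tag{1.9}$$

For a cell $Q\subset Q_0$ define $\Lambda(Q)=L^H\theta^{1-\alpha}$ and

$$r(Q)=1+\theta^{-1}\min_\gamma\ \operatorname{av}_Q\int|p_2+ap_1-\gamma|\,d\nu_t(p),$$

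$$S_j(Q)=\Lambda(Q)^{-1}\min_{\gamma_1,\gamma_2}\ \operatorname{av}_Q\big(|\sigma_{j1}-a\sigma_{j2}-\gamma_1|+\theta|\sigma_{j2}-\gamma_2|\big).$$

Note that $r(Q_0)\le2$. By (1.2) and a diagonal argument, we may assume that $S_j(Q)$ has a finite limit $S(Q)$ for every cell $Q\subset Q_0$.

*Step 2. Subdivision of a good cell.* Let $Q$ be good, of shape $(a,\theta)$, and put $r=r(Q)$. For $t=t(s)\in Q$, let $\delta(t)$ be the distance from $s$ to $\partial\square$.

Draw $t$ from $Q$ with density proportional to $\delta^3$, and then draw $p$ from $\nu_t$. Denote the corresponding expectation by $E$; the field $\Xi$ stays fixed. Put $V=p-Ep$. The density is at most $K/|Q|$ and $Q$ is good, so for small $\mu$

$$\tfrac12\le E|V_1|\le2,\qquad E|V_2|\le2 . \tag{1.10}$$

Let $\Phi(b)=E|V_2+bV_1|$ attain its minimum $\Phi^*$ at $a^*$. By (1.10), $|a^*-b|\le4\Phi(b)$ for all $b$. Also $\Phi(0)\le2$ and $\Phi(a)\le Kr\theta$.

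Let $\theta'$ be the least power of $2$ which is at least $\max(\Phi^*,\mu^\alpha\theta)$, and let $a'$ be a multiple of $\theta'$ nearest to $a^*$. Then $\theta'\le2$, $|a'|\le8$, and

$$\theta'+|a'-a|\le Kr\theta,\qquad\Phi(a')\le2\theta' . \tag{1.11}$$

The *children* of $Q$ are the maximal cells of shape $(a',\theta')$ whose diameter does not exceed their distance from the complement of $Q$, both measured in the variable $s$. They partition $Q$ up to a null set. Their widths and heights are at most half those of $Q$, and on each of them $\delta$ varies by a factor of at most $2$.

Denote by $Q'$ the child containing $t$, and by $L'$ its height. The diameter of $Q'$ is at least $\delta(t)/4$ by maximality, and at most $KrL'/L$ by (1.11). Hence

$$\frac{L'}{L}\ge\frac{\delta}{Kr},\qquad \frac{|Q'|}{|Q|}\ge\frac{\mu^\alpha\delta^2}{Kr^2},\qquad \frac{\Lambda(Q')}{\Lambda(Q)}\ge\frac{\mu^{\alpha(1-\alpha)}\delta}{Kr}. \tag{1.12}$$

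The second part of (1.11) gives

$$\operatorname{av}_Q\big[\delta^3r(Q')\big]\le K . \tag{1.13}$$

*Step 3. A lower bound for $S$.* Fix $j$ and omit it from $\sigma_j,c_j,h_j,\mathcal E_j$. On any cell $Q\subset Q_0$ define, as a function of $s$ and with the minimizing $\gamma_1,\gamma_2$,

$$\hat\sigma=\Lambda^{-1}\big(\sigma_1-a\sigma_2-\gamma_1,\ (\ell/L)(\sigma_2-\gamma_2)\big).$$

Its divergence in $s$ is $\Lambda^{-1}\ell\operatorname{div}\sigma$. By (1.2) and (1.9),

$$\|\hat\sigma_1\|_1+\mu\|\hat\sigma_2\|_1=S_j(Q),\qquad \operatorname{div}\hat\sigma=\hat h-\mu^{\alpha-1}c\cdot F^Q,\qquad|\hat h|\le1 . \tag{1.14}$$

The test functions in the definition of $m(Q)$ are bounded by $\mu$. Inserting them in (1.14) and letting $j\to\infty$, we get

$$S(Q)+\mu\ge m(Q). \tag{1.15}$$

*Step 4. Decay of $S$.* Let $Q$ be good, and put $\beta=\mu^{\alpha^2}$. We claim that

$$\operatorname{av}_Q\big[\delta^4S(Q')\big]\le Kr^2\beta\,\big(S(Q)+M(Q)\big). \tag{1.16}$$

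By (1.14) and the Hahn–Banach theorem, there is a field $\zeta$ with $|\zeta|\le\mu^{\alpha-1}M(Q)$ such that $\tau=\hat\sigma+\zeta$ is divergence free. Put $z(s)=\ell^{-1}(y(t(s))-\gamma Ls_2)$, where $\gamma$ is the minimizing constant in $r(Q)$. Then

$$\|\partial_1z\|_1\le\mu^2,\qquad\|\partial_2z\|_1\le\mu r .$$

Apply Proposition 3, and use $|[\zeta,z]_R|\le2\|\zeta\|_\infty\|\nabla z\|_1$. For each $i\ge2$ we obtain a rectangle $R_i\supset(2^{-i},1-2^{-i})^2$ with

$$|[\hat\sigma,z]_{R_i}|\le K4^i\,r\mu^\alpha\big(S_j(Q)+M(Q)\big). \tag{1.17}$$

We now use the identity

$$(\sigma(t)-\sigma(t'))\cdot(p-p')=\mathcal E(t,p')+\mathcal E(t',p)-\mathcal E(t,p)-\mathcal E(t',p') \tag{1.18}$$

twice. First put $B(t,t')=\int\mathcal E(t,p)\,d\nu_{t'}(p)\ge0$. Integrate (1.18) with respect to $d\nu_t(p)\,d\nu_{t'}(p')$, and then over $R_i\times R_i$. This gives

$$\iint_{R_i\times R_i}B\,ds\,ds'\le\Lambda\,[\hat\sigma,z]_{R_i}+\varepsilon_j/|Q| .$$

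Let $D$ be the expectation of $B(t,t')$ when $t$ and $t'$ are drawn independently as in Step 2. Their joint density in the variables $s,s'$ is at most $K\sum_i8^{-i}1_{R_i\times R_i}$. By (1.17),

$$D\le Kr\mu^\alpha\Lambda\big(S_j(Q)+M(Q)\big)+K\varepsilon_j/|Q| . \tag{1.19}$$

Next let all four variables $t,t',p,p'$ in (1.18) be independent, with the marginal laws of Step 2. Each $\mathcal E$ on the right is nonnegative and has expectation $D$. So the absolute value of the left side has expectation at most $4D$. Put $\pi=\sigma(t)-E\sigma$. By Jensen's inequality, with $\pi$ and $V$ independent,

$$E|\pi\cdot V|\le4D .$$

For a fixed vector $e$ we have

$$e\cdot V=(e_1-a^*e_2)V_1+e_2(V_2+a^*V_1).$$

The minimality of $\Phi^*$ gives $E|e\cdot V|\ge|e_2|\Phi^*$, and then (1.10) gives $|e_1-a^*e_2|\le4E|e\cdot V|$. Consequently

$$\Phi^*E|\pi_2|+E|\pi_1-a^*\pi_2|\le20D .$$

Moreover $\theta'\le2\Phi^*+2\mu^\alpha\theta$, $|a'-a^*|\le\theta'$, and $\theta E|\pi_2|\le K\Lambda S_j(Q)$. Therefore

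$$E\big(|\pi_1-a'\pi_2|+\theta'|\pi_2|\big)\le KD+K\mu^\alpha\Lambda S_j(Q).$$

The left side is at least $K^{-1}\operatorname{av}_Q[\delta^3\Lambda(Q')S_j(Q')]$. Insert (1.12) and (1.19), and let $j\to\infty$. The children do not depend on $j$, so Fatou's lemma yields (1.16).

*Step 5. Conclusion.* Choose $t$ uniformly in $Q_0$. As long as $Q_i$ is good, let $Q_{i+1}$ be its child containing $t$. The cells at which this process stops are disjoint and have $\operatorname{av}\chi>\mu^2$. By (1.9), it stops with probability at most $\frac14$.

Put $\bar S_i=S(Q_i)+\beta$ and

$$Z_i=1+\frac{\bar S_{i+1}}{\beta(\bar S_i+M(Q_i))}.$$

Given $Q_i$, the point $t$ is uniform in $Q_i$, and $\log(1/\delta)$ has mean at most $K$. Apply Jensen's inequality to (1.13) and (1.16), and use (1.12). Given a good $Q_i$, the conditional means of

$$\log r(Q_{i+1}),\qquad\log Z_i,\qquad\log(|Q_i|/|Q_{i+1}|)$$

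are then at most $K$, $\ K+2\log r(Q_i)$, and $K+2\log r(Q_i)+\log(1/\mu)$, respectively.

These variables are nonnegative; set them equal to zero once the process has stopped. Their unconditional means are at most $K$, $K$ and $K\log(1/\mu)$. By Markov's inequality there is therefore, for every $n$, a chain $Q_0\supset\dots\supset Q_n$ produced by the process for which

$$\prod_{i<n}Z_i\le K^n,\qquad|Q_0|/|Q_n|\le\mu^{-Kn}.$$

Along this chain

$$\bar S_{i+1}\le2\beta Z_iM(Q_i)\max(1,\bar S_i).$$

Multiply these inequalities. We have $\bar S_i=\min(1,\bar S_i)\max(1,\bar S_i)$, and $\bar S_i\ge m(Q_i)$ by (1.15), since $\beta\ge\mu$. Hence

$$1\le\max(1,\bar S_0)\,(K\beta)^n\prod_{i=0}^nN(Q_i).$$

Apply (1.5), take $n$-th roots and let $n\to\infty$. The result is

$$1\le K_q\,\mu^{\alpha^2-K/q}.$$

Fix $q$ so that $K/q\le\alpha^2/2$, and then take $\mu$ small. This is a contradiction, and the lemma is proved. ∎

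## 2. Existence theorem for orientor fields.

Let $P$ be a closed subset of $X\times R^2$. A solution of the orientor field

$$(x(t),\nabla y(t))\in P\quad\text{a.e. in }T \tag{2.1}$$

is a pair $x\in L^1(T;X)$, $y\in y_0+W_0^{1,1}(T)$ satisfying (2.1). In this section $\Omega$ is the class of these pairs, and

$$I(x,y)=\int_T\big[x(t)+v(t,y(t))+A\,\Xi(t)\nabla y(t)\big]\,dt . \tag{2.2}$$

Put $C^*=\{c:\langle c,e\rangle\ge0\text{ for all }e\in C\}$. This cone has interior points, because $C$ contains no line. We impose four conditions.

(I) For each $c\in\operatorname{int}C^*$ and each $\sigma\in R^2$, the function $\langle c,x\rangle-\sigma\cdot p$ is bounded below on $P$.

(II) The map $v:T\times R\to X$ is measurable in $t$ and continuously differentiable in $y$. Moreover $v(\cdot,0)$ is integrable and $v_y$ is bounded.

(III) The function $y_0$ is Lipschitz. Almost everywhere in $T$, its gradient lies in a fixed compact subset of the interior of the convex hull of the projection of $P$ on $R^2$.

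(IV) $A^*c\ne0$ for each nonzero $c\in C^*$.

Condition (I) is the growth condition of [16]. For $C=\{0\}$ it says that $P$ is compact. Condition (IV) holds if $A$ is onto. It also holds if $k=1$ and $A$ is multiplication by a vector interior to $C$. In both cases $A$ may be as small as we please.

Consider also pairs $(\nu,y)$, where $y\in y_0+W^{1,1}_0(T)$ and $\nu_t$ is a measurable family of probability measures on $P$ whose first moments are integrable over $T$. We define $I(\nu,y)$ by (2.2) with $x(t)=\int x\,d\nu_t$, and we call

$$w=\int p\,d\nu_t-\nabla y$$

the *defect* of the pair. The pairs with zero defect are the *relaxed solutions*. They form a convex class $\Omega^*$ containing $\Omega$.

By (III) there are $\rho>0$ and a finite set $P_0\subset P$ such that, for almost every $t$, the convex hull of the projection of $P_0$ contains the closed disc of radius $\rho$ about $\nabla y_0(t)$. In particular $\Omega^*$ is not empty.

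**Theorem 1.** Let $0<H<\frac12$. For almost every $\Xi$, the following statements hold simultaneously for all bounded open $T\subset R^2$ and all $X,C,P,v,y_0,A$ satisfying (I)–(IV).

1° The set $I(\Omega)+C$ is nonempty and closed, and it equals $I(\Omega^*)+C$. Each of its points is greater than or equal to the cost of an optimal solution.

2° If the costs of solutions $(x_n,y_n)$ tend to a boundary point of this set, then a subsequence of $y_n$ converges in the norm of $W^{1,1}(T)$.

3° If $v$ is affine in $y$, then $I(\Omega)+C$ is convex, and all solutions whose cost is a given boundary point have the same $y$.

We need two propositions. The first is a standard lower closure result, and it holds for any continuous $\Xi$.

**Proposition 4.** Assume (I) and (II). Let the defects of $(\nu^n,y_n)$ converge to $w$ in $L^1$, and let $I(\nu^n,y_n)\le a_n\to a$. Then along a subsequence $\nu^n\to\nu$ as Young measures and $y_n\to y$ weakly in $W^{1,1}$. The pair $(\nu,y)$ has defect $w$, and $I(\nu,y)\le a$.

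*Proof.* Fix $c_0\in\operatorname{int}C^*$. By (I), applied to $c_0$ and to vectors near it, there are constants such that on $P$, for each $\varepsilon>0$,

$$|x|\le b\langle c_0,x\rangle+b',\qquad|p|\le\varepsilon\langle c_0,x\rangle+b_\varepsilon . \tag{2.3}$$

By (II) and Poincaré's inequality, the last two terms of (2.2) grow at most linearly in $\|\nabla y\|_1$. So (2.3) bounds the first moments of $\nu^n$ and makes $|p|$ uniformly integrable.

By the compactness theorem for Young measures [3], a subsequence converges to a family $\nu$ on $P$, and the $p$-barycenters converge weakly in $L^1$. Hence $y_n$ converges weakly in $W^{1,1}$ and strongly in $L^1$, and the last two terms of (2.2) converge.

For $c\in\operatorname{int}C^*$ the function $\langle c,x\rangle$ is bounded below on $P$, so its integral is lower semicontinuous. Thus $\langle c,a-I(\nu,y)\rangle\ge0$ for all such $c$. This means $I(\nu,y)\le a$. ∎

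In particular $I(\Omega^*)+C$ is closed.

**Proposition 5.** Let $\Xi$ be as in the lemma, and assume (I)–(IV). Let $a$ be a boundary point of $I(\Omega^*)+C$, and let $(\nu^*,y^*)\in\Omega^*$ satisfy $I(\nu^*,y^*)\le a$. Then for almost every $t$ the $p$-marginal of $\nu_t^*$ is a point mass.

*Proof.* Let $I'$ be the cost obtained by replacing $v(t,y)$ with $v(t,y^*)+v_y(t,y^*)(y-y^*)$. We show first that $a$ is also a boundary point of the convex set $I'(\Omega^*)+C$.

Otherwise $a$ is interior to a simplex with vertices $a_i=I'(\nu^i,y_i)+e_i$, where $e_i\in C$. Write $a=I(\nu^*,y^*)+e^*$. For a point $a'=\sum\lambda_ia_i$ of the simplex put

$$(\nu,y,e)=(1-\varepsilon)(\nu^*,y^*,e^*)+\varepsilon\sum\lambda_i(\nu^i,y_i,e_i).$$

Then $I(\nu,y)+e$ is continuous in $a'$. By (II) and dominated convergence it equals $a+\varepsilon(a'-a)+o(\varepsilon)$, uniformly in $a'$. For small $\varepsilon$, Brouwer's theorem shows that these points cover a neighborhood of $a$, contrary to the hypothesis.

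Now let $\mathcal K\subset X\times L^1(T;R^2)$ consist of all $(a',w)$ such that $I'(\nu,y)\le a'$ for some pair with defect $w$. This set is convex, and it is closed by Proposition 4. Choose $a_j\to a$ with $(a_j,0)\notin\mathcal K$. By strict separation there are $c_j\in X$ and $\sigma_j\in L^\infty(T;R^2)$ such that

$$\langle c_j,a'\rangle-\int_T\sigma_j\cdot w>\langle c_j,a_j\rangle\quad\text{on }\mathcal K . \tag{2.4}$$

Necessarily $c_j\in C^*$. Also $c_j\neq0$, because $(a,0)\in\mathcal K$. Normalize so that $|c_j|=1$, and pass to a subsequence with $c_j\to c$. Then $c$ is an inner normal to $I'(\Omega^*)+C$ at $a$, and $A^*c\ne0$ by (IV).

Put $h_j=\langle c_j,v_y(\cdot,y^*)\rangle$. By (2.4), the pair $(\nu^*,y^*)$ minimizes

$$\int_T\int\big(\langle c_j,x\rangle-\sigma_j\cdot p\big)\,d\nu_t\,dt+\int_T\big[(\sigma_j+\Xi^*A^*c_j)\cdot\nabla y+h_jy\big]\,dt$$

up to an error $|a_j-a|$, with $\nu$ and $y$ varying independently. Varying $y$ gives

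$$\operatorname{div}\sigma_j+A^*c_j\cdot F=h_j . \tag{2.5}$$

Put

$$\omega_j(t)=\sup_{(x,p)\in P}\big(\sigma_j(t)\cdot p-\langle c_j,x\rangle\big).$$

Take for $\nu_t$ the point mass at the best of the first $l$ points of a dense sequence in $P$, and let $l\to\infty$. By monotone convergence $\omega_j$ is integrable, and

$$\int_T\int\big(\langle c_j,x\rangle+\omega_j-\sigma_j\cdot p\big)\,d\nu_t^*\,dt\le|a_j-a| . \tag{2.6}$$

Using the set $P_0$ we find $\omega_j\ge\sigma_j\cdot\nabla y_0+\rho|\sigma_j|-\mathrm{const}$. Hence (2.6) gives

$$\rho\|\sigma_j\|_1\le\mathrm{const}+\int_T\sigma_j\cdot\nabla(y^*-y_0),$$

and by (2.5) the right side is bounded.

Finally put $W_j(p)=\inf\{\langle c_j,x\rangle:(x,p)\in P\}$. This is a Borel function, since $P$ is $\sigma$-compact. The definition of $\omega_j$ gives (1.3), and (2.6) gives (1.4) for the $p$-marginals of $\nu^*$. After division by $|A^*c_j|$, which tends to $|A^*c|>0$, all hypotheses of the lemma hold. ∎

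*Proof of Theorem 1.* Adjoin to $\Xi$ one more independent row $\xi$. By Fubini's theorem, for almost every $\Xi$ there is a $\xi$ such that the lemma holds both for $\Xi$ and for the enlarged matrix. Fix such $\Xi$ and $\xi$.

Let $a\in I(\Omega^*)+C$. By Proposition 4, among the relaxed solutions with $I\le a$ there is one, $(\nu,y)$, which minimizes

$$J(y)=\int_T\xi\cdot\nabla y\,dt .$$

The cost $(I,J)$, with values in $X\times R$ ordered by $C\times[0,\infty)$, satisfies (I)–(IV) for the enlarged matrix. The point $(a,J(y))$ is a boundary point for this problem. By Proposition 5, $\nu_t$ is carried by the section $\{(x,p)\in P:p=\nabla y(t)\}$.

It remains to remove the mixing in $x$. The barycenter of a probability measure on a Euclidean space lies in the convex hull of its support. Apply this to the law of $(x,|x|)$ under $\nu_t$. By Carathéodory's theorem and measurable selection, we may replace $\nu_t$ by a combination of $\dim X+2$ point masses in the same section, without changing the means of $x$ and $|x|$.

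Split $T$ into countably many sets on which these points are bounded, and apply Lyapunov's theorem on each. This gives a selection $x(t)$ with the same integrals of $x$ and $|x|$ as $\nu$. Thus $(x,y)\in\Omega$ and $I(x,y)=I(\nu,y)\le a$. We conclude that $I(\Omega)+C=I(\Omega^*)+C$.

By (2.3), the functional $\langle c_0,\cdot\rangle$ is bounded below on this closed set. Its intersection with $a-C$ is therefore compact. A minimizer of $\langle c_0,\cdot\rangle$ on the intersection is a minimal point of $I(\Omega)+C$, and so it is the cost of an optimal solution. This proves 1°.

For 2°, apply Proposition 4 to the point masses at $(x_n(t),\nabla y_n(t))$, and then Proposition 5 to the limit. The gradients are uniformly integrable and generate a Young measure consisting of point masses. Hence they converge in $L^1$.

If $v$ is affine in $y$, then $I$ is affine on $\Omega^*$, which gives the convexity in 3°. If two solutions have the same boundary point as their cost, apply Proposition 5 to their mean in $\Omega^*$. Their gradients must coincide. ∎

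**Corollary.** Let $0<H<\frac12$. For almost every $\Xi$ the following holds whenever (II) and (III) are satisfied.

(a) If $P$ is compact, $A$ is onto and $v$ is affine in $y$, then $I(\Omega)$ is compact and convex. It is unchanged when $P$ is replaced by its convex hull.

(b) Let $P=\{0\}\times U$, where $U\subset R^2$ is compact and convex, and let $\xi$ be a row of $\Xi$. Then $\int_T\xi\cdot\nabla y$ has exactly one minimizer among the functions with boundary values $y_0$ and $\nabla y\in U$. Its gradient is an extreme point of $U$ almost everywhere.

*Proof.* For (a) take $C=\{0\}$, and note that $I(\Omega^*)$ is the set of costs belonging to the convex hull of $P$. In (b), existence and uniqueness follow from 1° and 3°. If the gradient were not extreme on a set of positive measure, we could write it there, measurably, as the midpoint of two distinct points of $U$. This would contradict Proposition 5. ∎

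**Remark 1.** Functions with extremal gradient are usually obtained by explicit constructions, Baire category or convex integration [7]. Part (b) obtains one by minimizing a linear functional, and the same functional serves for all $T$, $U$ and $y_0$.

**Remark 2.** Condition (III) cannot simply be omitted. If the projection of $P$ is $\{(\pm1,0)\}$ and $y_0=0$, then $\Omega$ is empty while $\Omega^*$ is not.

## 3. Control systems and counterexamples.

We return to (0.1) and (0.2). Let $U$ be a closed subset of a Euclidean space, and let $f:U\to R^2$ and $g:U\to X$ be continuous. Now $\Omega$ consists of the pairs $(y,u)$ satisfying (0.1), with $y\in y_0+W_0^{1,1}(T)$, $u$ measurable and $g(u)$ integrable. Put

$$P=\{(x,f(u)):\ u\in U,\ x\ge g(u)\}. \tag{3.1}$$

This set is closed if $U$ is compact or, more generally, if $|f(u)|\to\infty$ as $|u|\to\infty$.

**Theorem 2.** Let $0<H<\frac12$. For almost every $\Xi$ the following holds for every problem (0.1), (0.2) in which the set (3.1) is closed and (I)–(IV) are satisfied. The set $I(\Omega)+C$ is nonempty and closed, and each of its points is greater than or equal to the cost of an optimal solution. If $v$ is affine in $y$, this set is convex.

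The next theorem shows that neither the index nor the dimension can be increased. Write $\nabla'=(\partial_2,\dots,\partial_d)$.

**Theorem 3.** Let $d=2$ and $\frac12<H<1$, or let $d\ge3$ and $0<H<1$. Let $\xi$ be a vector field on $R^d$ whose components are independent fractional Brownian fields of index $H$, and let $T=(0,1)^d$. With probability one there is an $\varepsilon_0>0$ such that, for $|\varepsilon|\le\varepsilon_0$, the functional

$$I(y)=\int_T\big[((\partial_1y)^2-1)^2+|\nabla'y|^2+|\nabla'y|+\varepsilon\,\xi\cdot\nabla y\big]\,dt \tag{3.2}$$

has no minimizer in $W_0^{1,1}(T)$.

*Proof of Theorem 2.* A solution $(y,u)$ of (0.1) gives the solution $(g(u),y)$ of (2.1), with the same cost. Conversely, let $(x,y)$ solve (2.1). Filippov's lemma, in the form of [16, Proposition 4], gives a measurable $u$ with $f(u)=\nabla y$ and $g(u)\le x$. By (2.3), $g(u)$ is integrable, and clearly $I(y,u)\le I(x,y)$. The two problems therefore have the same set $I(\Omega)+C$ and the same minimal points, and Theorem 1 applies. ∎

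*Proof of Theorem 3.* Let $F=\operatorname{div}\xi$ and $Y=(1-\Delta')^{-1}F$, where $\Delta'$ is the Laplacian in $t_2,\dots,t_d$. By (1.1), the spectral densities of $Y$ and $\nabla'Y$ are at most a constant times

$$|\lambda|^{2-d-2H}\big(1+\lambda_2^2+\dots+\lambda_d^2\big)^{-1}.$$

This function is integrable near the origin. For large $\rho$, its integral over $\rho\le|\lambda|\le2\rho$ is $O(\rho^{1-2H})$ if $d=2$, and $O(\rho^{-2H}\log\rho)$ if $d\ge3$. Under our assumptions it thus remains integrable after multiplication by a small positive power of $|\lambda|$. By Kolmogorov's criterion, $Y$ and $\nabla'Y$ are almost surely continuous.

For $y\in W_0^{1,1}(T)$ we have $\|y\|_1\le\|\partial_2y\|_1$. Hence, with a finite random constant $b$,

$$\Big|\int_T\xi\cdot\nabla y\Big|=\Big|\int_T(Yy+\nabla'Y\cdot\nabla'y)\Big|\le b\int_T|\nabla'y| . \tag{3.3}$$

If $|\varepsilon|\,b\le1$, then

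$$I(y)\ge\int_T\big[((\partial_1y)^2-1)^2+|\nabla'y|^2\big]\,dt>0,$$

because $\nabla'y=0$ implies $y=0$.

On the other hand, let $y_n(t)$ be the smaller of $\operatorname{dist}(t_1,n^{-1}\mathbb Z)$ and $\operatorname{dist}(t,\partial T)$. The gradient of $y_n$ is bounded by $1$, and it equals $(\pm1,0,\dots,0)$ outside a set of measure $O(1/n)$. By (3.3), $I(y_n)\to0$. So the infimum is $0$ and is not attained. ∎

**Example 1.** Let $W:R^2\to R$ be any continuous function with $W(p)/|p|\to\infty$ as $|p|\to\infty$. Let $v$ satisfy (II), and let $\xi$ be a row of $\Xi$, with $H<\frac12$. By Theorem 2, the functional

$$\int_T\big[W(\nabla y)+v(t,y)+\varepsilon\,\xi\cdot\nabla y\big]\,dt$$

attains its minimum for all Lipschitz boundary values and every $\varepsilon\ne0$. The exceptional null set does not depend on $W$, $v$, $T$, $y_0$ or $\varepsilon$. In particular, in the plane, the perturbation (3.2) of (0.3) almost surely has a minimizer for every $\varepsilon\neq0$ if $H<\frac12$, and has none for small $\varepsilon$ if $H>\frac12$.

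**Example 2.** Consider the distribution of two conductors, with conductivities $b_0,b_1>0$, that maximizes the compliance. One minimizes

$$\int_T\big[\tfrac12b_{\chi(t)}|\nabla y|^2-y+\varepsilon\,\xi\cdot\nabla y\big]\,dt$$

over $y\in W_0^{1,2}(T)$ and measurable $\chi:T\to\{0,1\}$ with $\int_T\chi=m$, where $0<m<|T|$. For $\varepsilon=0$ this is the two-phase torsion problem, which in general requires mixtures [13].

Take $\int_T\chi$ as a second cost component, with $C=[0,\infty)\times\{0\}$. For $\varepsilon\ne0$, condition (IV) fails only for the multiples of $c=(0,1)$. The proof of Proposition 5 uses (IV) only for a normal to $I'(\Omega^*)+C$ at the point considered, and $\pm(0,1)$ are not normals when $0<m<|T|$.

Proposition 4 gives a relaxed minimizer. Proposition 5 shows that it does not mix gradients, and Lyapunov's theorem removes the mixing in $\chi$ as in the proof of Theorem 1. Thus for $H<\frac12$, with probability one, an optimal design without mixtures exists for every $T$, every $m$ and every $\varepsilon\ne0$, the boundary condition being understood as in Section 2. For Lipschitz $T$ this is the usual condition $y\in W_0^{1,2}(T)$.

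## References

[1] Adler, R. J., and Taylor, J. E., Random Fields and Geometry, Springer, New York, 2007.

[2] Aizenman, M., and Wehr, J., Rounding effects of quenched randomness on first-order phase transitions, Comm. Math. Phys. 130 (1990), 489–528.

[3] Balder, E. J., A general approach to lower semicontinuity and lower closure in optimal control theory, SIAM J. Control Optim. 22 (1984), 570–598.

[4] Bressan, A., and Staicu, V., Random extremal solutions of differential inclusions, NoDEA Nonlinear Differential Equations Appl. 23 (2016).

[5] Caffarelli, L. A., Interior $W^{2,p}$ estimates for solutions of the Monge–Ampère equation, Ann. of Math. 131 (1990), 135–150.

[6] Cellina, A., On minima of a functional of the gradient: necessary conditions; sufficient conditions, Nonlinear Anal. 20 (1993), 337–341, 343–347.

[7] Dacorogna, B., and Marcellini, P., Implicit Partial Differential Equations, Birkhäuser, Boston, 1999.

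[8] Ekeland, I., and Lebourg, G., Generic Fréchet-differentiability and perturbed optimization problems in Banach spaces, Trans. Amer. Math. Soc. 224 (1976), 193–216.

[9] Friesecke, G., A necessary and sufficient condition for nonattainment and formation of microstructure almost everywhere in scalar variational problems, Proc. Roy. Soc. Edinburgh Sect. A 124 (1994), 437–471.

[10] Lyapunov, A. A., Sur les fonctions-vecteurs complètement additives, Izv. Akad. Nauk SSSR Ser. Mat. 4 (1940), 465–478.

[11] Matoušek, J., and Matoušková, E., A highly non-smooth norm on Hilbert space, Israel J. Math. 112 (1999), 1–27.

[12] Murat, F., Compacité par compensation, Ann. Scuola Norm. Sup. Pisa (4) 5 (1978), 489–507.

[13] Murat, F., and Tartar, L., Calcul des variations et homogénéisation, in Les méthodes de l'homogénéisation, Eyrolles, Paris, 1985, 319–369.

[14] Neustadt, L. W., The existence of optimal controls in the absence of convexity conditions, J. Math. Anal. Appl. 7 (1963), 110–117.

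[15] Olech, C., Extremal solutions of a control system, J. Differential Equations 2 (1966), 74–101.

[16] Olech, C., Existence theorems for optimal problems with vector-valued cost function, Trans. Amer. Math. Soc. 136 (1969), 159–180.

[17] Pitt, L. D., Local times for Gaussian vector fields, Indiana Univ. Math. J. 27 (1978), 309–330.

[18] Roubíček, T., and Šverák, V., Nonexistence of solutions in nonconvex multidimensional variational problems, J. Convex Anal. 7 (2000), 427–435.

[19] Stegall, C., Optimization of functions on certain subsets of Banach spaces, Math. Ann. 236 (1978), 171–176.
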